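\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}

\title{Sharp error bounds for blocked randomized deflation\\ in fixed-threshold low-rank matrix approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm {\sf blarank} of Liu and Yu builds a basis for the numerical range of a matrix $A$ in blocks of $b$ columns, using $q$ power steps on the deflated matrix and no oversampling. Their error bounds assume that the earlier blocks are accurate. We remove this assumption. For every $A$ and every $q\ge1$, the spectral error after $k=b\ell$ columns is, with probability at least $1-\delta$, at most an absolute constant times
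\[
\sigma_{k+1}\big(\log(e+\ell)\big)^{1/(4q)}+\Big(b\,\delta^{-2}\sum_{j>k}\sigma_j^{4q+2}\Big)^{1/(4q+2)}.
\]
The bound is attained, up to an absolute constant, for all $b,\ell,q$, all $\delta\le1/48$ and all trailing singular values. For randomized subspace iteration with the same $k$ and $q$, the factor $b$ must be replaced by $k$, so deflation improves the worst-case accuracy. We also bound the Frobenius error, the singular value estimates and the range error. Finally, we prove that the adaptive stopping test reveals the numerical rank of every matrix, up to a factor in the threshold that does not depend on the rank.
\end{abstract}

\section{Introduction}

Data compression, information retrieval and singular value thresholding all call for a low-rank approximation whose rank is not known beforehand. Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$, and let $U_{(k)}$ contain its first $k$ left singular vectors. An approximation $QQ^TA$ with column-orthonormal $Q$ can be sought in two ways:

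$\bullet$ with a fixed rank $k$, where the error should be close to the optimal value $\sigma_{k+1}$;

$\bullet$ with a fixed threshold $\theta$, where the error should be about $\theta$ or less, and the number of columns should be close to $\rank_\theta(A)=\#\{j:\sigma_j>\theta\}$.

The standard randomized method for the first problem is subspace iteration, which takes a basis of the range of $(AA^T)^qA\Omega$ with $\Omega$ Gaussian. It was analyzed by Halko, Martinsson and Tropp \cite{hmt}, Gu \cite{gu} and Saibaba \cite{sa}. Sharp worst-case results for the underlying range finder are due to Witten and Cand\`es \cite{wc} and Epperly and Webber \cite{ew}, and Wang and Townsend \cite{wt} determined the distribution of its largest principal angle. With little or no oversampling, the error bounds for these methods contain a power of $k$. It comes from the inverse of a square or nearly square Gaussian matrix of order $k$.

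For the second problem, the basis is enlarged gradually and the matrix is deflated after each step. Lee, Li and Zeng \cite{llz} do this one vector at a time. The methods of \cite{mv,ygl} work with blocks and stop on the Frobenius error, and the recent methods of \cite{sdc} use randomized residual indicators. Liu and Yu \cite{ly} proposed the blocked method {\sf blarank}, which stops when an estimated singular value falls below $\theta$. Their main theorem, recalled in section 2, analyzes one block under the hypothesis that all earlier blocks are close to the exact singular subspace. They estimate this distance for $q=0$ only, and state the expectation that it decreases with $q$.

The closest unconditional analysis of deflation known to us is that of Allen-Zhu and Li \cite{al}; see Jambulapati et al.\ \cite{jam} for refinements. It needs no singular value gap. However, it requires each vector to be computed to an accuracy that is inverse polynomial in the dimension and in $\sigma_1/\sigma_{k+1}$, so it does not cover a fixed small $q$. The small-block results of \cite{cemmr} concern Krylov iteration, which keeps a much larger search space.

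\medskip
{\it A. Our contributions}

We analyze {\sf blarank} without changing it and without any hypothesis on the computed blocks.

Theorem \ref{thm:main} gives the spectral bound displayed in the abstract, for every matrix. It also bounds the Frobenius error, the singular value estimates and the range error in terms of the singular values of $A$ alone. In particular, the range error decays like $(\sigma_{k+1}/\sigma_k)^{2q+1}$, up to a factor $\sqrt{2q+1}$, which confirms the expectation in \cite{ly}.

Theorem \ref{thm:lower} shows that both terms of the spectral bound are necessary. It also shows that subspace iteration does not satisfy the small-block bound. For example, take $q=1$, fixed $b$ and $\delta$, and a geometrically decaying tail. The worst-case ratio of the error to $\sigma_{k+1}$ is then of order $(\log k)^{1/4}$ for {\sf blarank}, and of order $k^{1/6}$ for subspace iteration with $k$ columns. The two methods use the same number of matrix-vector products.

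Theorem \ref{thm:stop} covers the complete adaptive algorithm. With probability at least $1-\delta$, the output $Q\in\mathbb R^{m\times r}$ satisfies
\[
\|A-QQ^TA\|_2\le\kappa\theta,\qquad \rank_{\kappa\theta}(A)\le r\le\rank_{\theta/\kappa}(A).
\]
For fixed $\delta$ we have $\kappa=O((nb)^{1/(4q+2)})$, and $\kappa\to1$ as $q\to\infty$.

\medskip
{\it B. Notation}

Throughout, $q\ge1$, $p=2q+1$, $1\le b\le n$ and $0<\delta<1$. Arithmetic is exact. The letters $C,c$ denote positive absolute constants that may change from line to line. A Gaussian matrix has independent standard normal entries. We write $\cR(Y)$ for the range of $Y$, $\mathcal P_Y$ for the orthogonal projector onto it, and
\[
\cS(Z,G)=(I-\mathcal P_{ZG})Z .
\]
Singular values $\sigma_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are in nonincreasing order, and singular values are padded with zeros. The symbol $\preceq$ denotes the positive semidefinite order, and $\|\cdot\|_{S_p}$ is the Schatten $p$-norm.

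\section{The blocked randomized algorithm}

In exact arithmetic, {\sf blarank} and its stabilized version {\sf sblarank} \cite{ly} both reduce to the following procedure. The implementations in \cite{ly} apply $A_{i-1}$ without forming it.

\medskip
\noindent\textbf{Algorithm} ({\sf blarank}). Set $A_0=A$. For $i=1,2,\dots$:
\begin{enumerate}
\item Draw an $n\times b$ Gaussian matrix $\Omega_i$ and form $Y_i=(A_{i-1}A_{i-1}^T)^qA_{i-1}\Omega_i$.
\item Compute an orthonormal basis $Q_i$ of $\cR(Y_i)$ for which $Q_i^TAA^TQ_i$ is diagonal with nonincreasing entries. Set $\hat\sigma_{b(i-1)+j}=\sigma_j(Q_i^TA)$ for $j=1,\dots,b$.
\item If $\hat\sigma_{bi}<\theta$, discard the columns of $Q_i$ whose estimates are below $\theta$, and return $Q=[Q_1\ \cdots\ Q_i]$.
\item Set $A_i=(I-Q_iQ_i^T)A_{i-1}$.
\end{enumerate}

We define $A_i$ and $\hat\sigma_j$ for all indices by running this recursion without step 3. The returned rank is then $r=\min\{j\ge0:\hat\sigma_{j+1}<\theta\}$. The range error after $\ell$ blocks is
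\[
\epsilon_\ell=\big\|(I-U_{(b\ell)}U_{(b\ell)}^T)[Q_1\ \cdots\ Q_\ell]\big\|_2 .
\]
Subspace iteration with $k$ columns is the case $b=k$, $\ell=1$. The result that we improve uses the constant
\[
\cC_\delta=\frac{4e\sqrt b}{\delta}\Big(\sqrt{n-b}+\sqrt b+\sqrt{2\log(2/\delta)}\Big).
\]

\begin{theorem}[Liu and Yu {\cite[section 3]{ly}}]\label{thm:ly}
Let $k=b\ell$, $\tilde\sigma_j=\sigma_j(A_{\ell-1})$ and $\tilde\Sigma_\perp=\diag(\tilde\sigma_{b+1},\dots,\tilde\sigma_n)$. Suppose that $\epsilon_{\ell-1}<1$ and $\sigma_k-\sigma_{k+1}>2\epsilon_{\ell-1}\|A\|_2$. Then $|\tilde\sigma_j-\sigma_{k-b+j}|\le\epsilon_{\ell-1}\|A\|_2$, and with probability at least $1-\delta$,
\[
\|A_\ell\|_{2,F}^2\le\Big(1+\Big(\frac{\tilde\sigma_{b+1}}{\tilde\sigma_b}\Big)^{4q}\cC_\delta^2\Big)\|\tilde\Sigma_\perp\|_{2,F}^2,\qquad
\tilde\sigma_j\ge\hat\sigma_{k-b+j}\ge\frac{\tilde\sigma_j}{\sqrt{1+\cC_\delta^2(\tilde\sigma_{b+1}/\tilde\sigma_j)^{2p}}}\quad(j\le b).
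\]
\end{theorem}

We shall use the following bound for the range finder with oversampling.

\begin{theorem}[{\cite[Theorem 10.8]{hmt}}]\label{thm:hmt}
Let $Z$ be $n\times n$ and let $G$ be an $n\times(h+s)$ Gaussian matrix, where $h\ge2$, $s\ge4$ and $h+s\le n$. For $t,u\ge1$, except with probability at most $5t^{-s}+e^{-u^2/2}$,
\[
\|\cS(Z,G)\|_2\le\Big(1+t\sqrt{\frac{12h}{s}}+ut\frac{e\sqrt{h+s}}{s+1}\Big)\sigma_{h+1}(Z)+t\frac{e\sqrt{h+s}}{s+1}\Big(\sum_{j>h}\sigma_j(Z)^2\Big)^{1/2}.
\]
\end{theorem}

\section{Approximation error and numerical rank}

Let $\cF_i$ be the $\sigma$-algebra generated by $\Omega_1,\dots,\Omega_i$. To describe step $i$, take a thin SVD $A_{i-1}=\tilde U\Lambda^{1/2}\tilde V^T$ and put
\[
G=\tilde V^T\Omega_i,\qquad Y=\Lambda^{p/2}G,\qquad \Pi=I-\mathcal P_Y .
\]
Then $G$ is Gaussian and independent of $\cF_{i-1}$, $Y_i=\tilde UY$, and $A_i=\tilde U\Pi\Lambda^{1/2}\tilde V^T$. Jensen's inequality gives
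\begin{equation}\label{jensen}
(x^T\Lambda^sx)^{1/s}\le(x^T\Lambda^tx)^{1/t}\qquad(\|x\|_2=1,\ 0<s\le t).
\end{equation}
By interlacing, and by \eqref{jensen} with the minimax principle,
\begin{equation}\label{inter}
\sigma_{j+b}(A_{i-1})\le\sigma_j(A_i)\le\sigma_j(A_{i-1}),\qquad \sigma_j(A_i)^p\le\sigma_j(\Pi\Lambda^{p/2}).
\end{equation}

Fix $1\le k<\rank(A)$ and let $\ell=\lfloor k/b\rfloor$. As in \cite{llz,al,ly}, we follow the singular values that exact deflation would leave unchanged. For $0\le i\le\ell$ set
\[
h_i=k-bi,\qquad \mu_j^{(i)}=\sigma_{h_i+j}(A_i)^2\quad(1\le j\le n-k),\qquad \Phi_i=\sum_j(\mu_j^{(i)})^p ,
\]
and write $\Phi=\Phi_0=\sum_{j>k}\sigma_j^{2p}$. By \eqref{inter}, $\mu_j^{(i)}$ is nondecreasing in $i$.

Almost surely, each step $i\le\ell$ lowers the rank by $b$. In such a step we can therefore write $\Lambda=\diag(\Lambda_1,\Lambda_2,0)$, where $\Lambda_1\succeq\sigma_k^2I$ has order $h_{i-1}$ and $\Lambda_2=\diag(\mu_j^{(i-1)})$. We drop the coordinates of the zero block, and denote by $G_1,G_2$ the blocks of rows of $G$ that correspond to $\Lambda_1,\Lambda_2$.

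We begin with some Gaussian estimates. If $B\succeq0$ and $g$ is a Gaussian vector, then $\E(g^TBg)^2\le3(\tr B)^2$. The Paley--Zygmund inequality thus gives
\begin{equation}\label{pz}
\PP\{g^TBg\ge\tfrac12\tr B\}\ge\tfrac1{12}.
\end{equation}
We also use a classical fact \cite[Theorem 3.2.12]{mu}: if $H$ is an $h\times b$ Gaussian matrix with $h\ge b$ and $g\ne0$ is independent of $H$, then
\begin{equation}\label{hot}
\|g\|_2^2\,/\,g^T(H^TH)^{-1}g\ \text{ has the law $\chi^2_{h-b+1}$ and is independent of $g$.}
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $H$ be as above and let $H'$ be an independent Gaussian matrix with $b$ columns. Let $D$ be diagonal with $\|D\|_F=1$, and put $\xi=\|DH'H^\dagger\|_F^2$.
\begin{enumerate}
\item[(a)] If $h\ge b+2$, then $\E[H'(H^TH)^{-1}H'^T]=\frac b{h-b-1}I$ and $\E\xi=\frac b{h-b-1}$. If $h\ge b+4$, then $\E\xi^2\le3b^2/(h-b-3)^2$.
\item[(b)] If $h\ge2b$, then $\E\xi^{1/2}\le\sqrt2$.
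\item[(c)] For all $u>0$, $\PP\{1+\xi>u\}\le C\sqrt{b/u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The off-diagonal entries of $H'(H^TH)^{-1}H'^T$ have conditional mean zero given $H$. By \eqref{hot}, each diagonal entry is distributed as a ratio $F=\chi_b^2/\chi^2_{h-b+1}$ of independent variables. Since $\xi$ is a convex combination of the diagonal entries, (a) follows from
\[
\E F=\frac b{h-b-1},\qquad \E F^2=\frac{b(b+2)}{(h-b-1)(h-b-3)}.
\]

Let $t=\tr(H^TH)^{-1}=\E[\xi\mid H]$, so that $\E\xi^{1/2}\le\E t^{1/2}$. Assume $h\ge2b$. If $b\ge2$, then $\E t\le b/(b-1)\le2$. If $b=1$, then $\E t^{1/2}\le\E(\chi_2^2)^{-1/2}=\sqrt{\pi/2}$. This proves (b).

Since $\PP\{\chi^2_{h-b+1}<y\}\le\sqrt y$, we have $\PP\{F>v\}\le\sqrt{b/v}$. By \eqref{pz}, $\PP\{t>v\}\le12\,\PP\{F>v/2\}\le12\sqrt{2b/v}$. Markov's inequality, conditional on $H$, gives
\[
\PP\{\xi>u\}\le\E\min\{1,t/u\}=\int_0^1\PP\{t>us\}\,ds\le24\sqrt{2b/u}.
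\]
This implies (c) for $u\ge2$, and (c) is trivial for $u<2$.
\end{proof}

The next lemma bounds the effect of one deflation on the trailing singular values. The bound does not deteriorate when the leading singular values grow.

\begin{lemma}\label{lem:step}
Let $1\le i\le\ell$, $s\in\{1,p\}$ and $W_s=G_1^T\Lambda_1^{p-s}G_1$. Almost surely, for every $j$,
\[
(\mu_j^{(i)})^s\le\lambda_j(M_s),\qquad M_s=\Lambda_2^s+\Lambda_2^{p/2}G_2W_s^{-1}G_2^T\Lambda_2^{p/2}.
\]
In particular, with $X_i=\|\Lambda_2^{p/2}G_2G_1^\dagger\|_F^2$,
\begin{equation}\label{traces}
\Phi_i\le\Phi_{i-1}+X_i,\qquad \sum_j\big(\mu_j^{(i)}-\mu_j^{(i-1)}\big)\le\sigma_k^{-4q}X_i .
\end{equation}
\end{lemma}

\begin{proof}
Given $x_2\in\mathbb R^{n-k}$, let $x=(x_1,x_2)$ with
\[
x_1=-\Lambda_1^{p/2-s}G_1W_s^{-1}G_2^T\Lambda_2^{p/2}x_2 .
\]
Substitution shows that $Y^Tx=0$ and $x^T\Lambda^sx=x_2^TM_sx_2$. Let $x_2$ range over the span of the eigenvectors of $M_s$ with indices $j,\dots,n-k$. Then $x$ ranges over a subspace of codimension $h_i+j-1$ in $\cR(Y)^\perp$. On this subspace, \eqref{jensen} and $\|x\|_2\ge\|x_2\|_2$ give
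\[
\Big(\frac{x^T\Lambda x}{x^Tx}\Big)^s\le\frac{x^T\Lambda^sx}{x^Tx}\le\lambda_j(M_s).
\]
The minimax principle proves the first claim. Summing over $j$ and using $W_1\succeq\sigma_k^{4q}G_1^TG_1$ gives \eqref{traces}.
\end{proof}

Iterating \eqref{traces} directly loses a factor $k$. This is harmless when only a few blocks remain.

\begin{lemma}\label{lem:short}
Let $\ell\ge1$ and $S_i=\Phi+X_1+\dots+X_i$. With probability at least $1-\delta$, we have $\Phi_\ell\le S_\ell\le Ck\delta^{-2}\Phi$.
\end{lemma}

\begin{proof}
By \eqref{traces}, $\Phi_i\le S_i\le S_{i-1}(1+\xi_i)$, where $\xi_i=X_i/\Phi_{i-1}$. Given $\cF_{i-1}$, Lemma \ref{lem:gauss} applies to $\xi_i$ with $h=h_{i-1}$. For $i\le\ell-2$ it gives $\E[1+\xi_i\mid\cF_{i-1}]=(h_{i-1}-1)/(h_i-1)$. So for $\ell\ge2$,
\[
\E S_{\ell-2}\le\frac{k-1}{h_{\ell-2}-1}\,\Phi\le\frac kb\,\Phi .
\]
Part (b) now gives $\E S_{\ell-1}^{1/2}\le3(k\Phi/b)^{1/2}$, and this also holds for $\ell=1$. By part (c),
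$\PP\{S_\ell>u\}\le C\,\E(bS_{\ell-1}/u)^{1/2}\le C(k\Phi/u)^{1/2}$.
\end{proof}

We also need a bound for a run in which half of the columns act as oversampling. Its proof applies the power trick of \cite{hmt} and the monotonicity principle of \cite{wc} at each step.

\begin{lemma}\label{lem:over}
Let $d\ge16$, $bd\le n$ and $\nu=\lceil bd/2\rceil$. With probability at least $1-\delta$,
\[
\|A_d\|_2^{2p}\le C\delta^{-8/d}\Big(\sigma_\nu^{2p}+\frac1{bd}\sum_{j\ge\nu}\sigma_j^{2p}\Big).
\]
\end{lemma}

\begin{proof}
We have $\|\cS(D,G)x\|_2=\min_y\|D(x-Gy)\|_2$. Hence, for a nonnegative diagonal $D$, every singular value of $\cS(D,G)$ is nondecreasing in the entries of $D$.

Put $Z_0=\diag(\sigma_j^p)$. Given an SVD $Z_{i-1}=U'DV'^T$, take the matrix $G$ of step $i$ and define
\[
\Omega_i'=V'G,\qquad Z_i=\cS(Z_{i-1},\Omega_i')=U'\cS(D,G)V'^T.
\]
If $D\succeq\Lambda^{p/2}$, then $\sigma_j(Z_i)\ge\sigma_j(\Pi\Lambda^{p/2})\ge\sigma_j(A_i)^p$ for all $j$, by \eqref{inter}. By induction this holds for every $i$. Each $\Omega_i'$ is Gaussian, $\cF_i$-measurable and independent of $\cF_{i-1}$. So $\Omega'=[\Omega_1'\ \cdots\ \Omega_d']$ is Gaussian, and block Gram--Schmidt shows that $Z_d=\cS(Z_0,\Omega')$.

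Apply Theorem \ref{thm:hmt} with $h=\nu-1$, $s=bd-h\ge bd/2$, $t=(6/\delta)^{1/s}$ and $u=t\sqrt{bd}$. Since $e^{-t^2/2}\le1/t$, the failure probability is at most $6t^{-s}=\delta$. Squaring the resulting bound gives the claim with the factor $Ct^4\le C(6/\delta)^{8/d}$.
\end{proof}

We can now state the main result. Put $L=\log(e+\ell)$ and
\[
\Delta_j=\sigma_{k-b\ell+j}(A_\ell)^2-\sigma_{k+j}^2\ge0\qquad(1\le j\le n-k).
\]
If $k=b\ell$, then $\Delta_1$ and $\sum_j\Delta_j$ are the amounts by which the squared spectral and Frobenius errors exceed their optimal values.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $1\le k<\rank(A)$, $\ell=\lfloor k/b\rfloor$ and
\[
\eta=\eta_k(\delta)=\Big[C_0\,p\,\Big(L^{1+1/(2q)}\sigma_{k+1}^{2p}+b\delta^{-2}\Phi\Big)\Big]^{1/(2p)},\qquad \Phi=\sum_{j>k}\sigma_j^{2p}.
\]
With probability at least $1-\delta$, all of the following hold.
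\begin{enumerate}
\item[(i)] $\hat\sigma_{k+1}\le\sigma_{k-b\ell+1}(A_\ell)\le\eta$, and $\Delta_j\le\eta^2\min\{1,(\eta/\sigma_k)^{4q}\}$ for every $j$. In particular, $\|A_\ell\|_2\le\eta$ if $k=b\ell$.
\item[(ii)] $\sum_j\Delta_j\le C_0k\delta^{-2}\Phi/\sigma_k^{4q}$. If $\sigma_k\ge\eta$, then also $\sum_j\Delta_j\le C_0(L+b\delta^{-2})\Phi/\sigma_k^{4q}$.
\item[(iii)] If $k=b\ell$ and $\sigma_k\ge\eta$, then
\[
\epsilon_\ell^2\le2pC_0(L+b\delta^{-2})\frac{\Phi}{\sigma_k^{2p}},\qquad
\hat\sigma_j\ge\frac{\sigma_j}{\sqrt{1+(\eta/\sigma_j)^{2p}}}\quad(k-b<j\le k).
\]
\end{enumerate}
\end{theorem}

The proof rests on the shape of $G_1$. When $d$ blocks remain, this matrix has about $db$ rows and only $b$ columns, so it is well conditioned until the last few steps. While about half of the entries of $\Lambda_1$ are large, a step changes the tail by an amount of order $1/d$, and these changes sum to a logarithm. Once half of them are small, the remaining blocks supply oversampling.

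\begin{proof}
The case $\ell=0$ is trivial, so let $\ell\ge1$. It suffices to obtain failure probability $3\delta$, since we can then replace $\delta$ by $\delta/3$ and enlarge $C_0$.

Write $\gamma=\sigma_{k+1}^2$ and note that $1+1/(2q)=p/(p-1)$. Let $K\ge1$ be an absolute constant to be chosen, and scale $A$ so that
\begin{equation}\label{scale}
Kp\big(L^{p/(p-1)}\gamma^p+b\delta^{-2}\Phi\big)=1 .
\end{equation}
Put $\alpha=2K^{-2/3}$. Since $(p-1)/p\ge2/3$ and $p^{1/p}\le2$, we have $\gamma\le1$ and
\begin{equation}\label{small}
pL\gamma^{p-1}\le\alpha,\qquad p\gamma^{p-1}\le p\Phi^{(p-1)/p}\le\alpha\delta^{4/3},\qquad p\Phi\le\alpha\delta^2 .
\end{equation}

{\it Step 1: a dominating matrix process.} For $1\le i\le\ell$ set
\[
d_i=\ell-i+1,\quad \nu_i=\lceil bd_i/2\rceil,\quad w_i=\delta^{-8/d_i},\quad \omega=\min\{1,\sigma_k^{-4q}\},\quad a_i=\omega w_i/d_i .
\]
Call step $i$ \emph{regular} if
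\begin{equation}\label{regular}
d_i\ge16,\qquad \sigma_{\nu_i}(A_{i-1})^{2p}\ge1/w_i,\qquad \Phi_{i-1}\le8\Phi .
\end{equation}
Let $\tau<\ell$ be the number of steps before the first one that is not regular. Then $\{i\le\tau\}\in\cF_{i-1}$, and $\tau$ is a stopping time. For $d_i\ge16$ we have $w_i\le\delta^{-1/2}$, and convexity gives $w_i\le1+16\delta^{-1/2}/d_i$. Hence
\begin{equation}\label{asum}
a_i\le\frac{\omega\delta^{-1/2}}{d_i}\quad(i\le\tau),\qquad \sum_{i\le\tau}a_i\le\omega(L+2\delta^{-1/2}).
\end{equation}

Define $T_0=\diag(\sigma_{k+1}^2,\dots,\sigma_n^2)$ and $T_i=T_{i-1}+E_i$, where $E_i=0$ for $i>\tau$ and
\[
E_i=\omega w_i\,O_i\Lambda_2^{p/2}G_2(H^TH)^{-1}G_2^T\Lambda_2^{p/2}O_i^T\qquad(i\le\tau).
\]
Here $H$ consists of the first $\nu_i$ rows of $G_1$, and $O_i$ is an $\cF_{i-1}$-measurable orthogonal matrix with $O_i^TT_{i-1}O_i=\diag(\lambda_j(T_{i-1}))$.

In a regular step, the first $\nu_i$ entries of $\Lambda_1$ are at least $\max\{\sigma_k^2,w_i^{-1/p}\}$. Thus $W_1^{-1}\preceq\omega w_i(H^TH)^{-1}$. Lemma \ref{lem:step} with $s=1$ gives, by induction,
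\begin{equation}\label{dom}
\mu_j^{(i)}\le\lambda_j(T_i)\qquad(i\le\tau).
\end{equation}
In a regular step we also have $\nu_i-b-3\ge bd_i/4$. Lemma \ref{lem:gauss}(a) and \eqref{dom} therefore give, on $\{i\le\tau\}$,
\begin{equation}\label{moments}
\E[E_i\mid\cF_{i-1}]\preceq4a_iO_i\Lambda_2^pO_i^T\preceq4a_iT_{i-1}^p,\qquad
\E[(\tr E_i)^2\mid\cF_{i-1}]\le Ca_i^2\Phi^2 .
\end{equation}
The second matrix inequality holds because both sides are diagonal in the basis $O_i$.

Write $T_i=T_0+D_i+N_i$, where $D_i=\sum_{s\le i}\E[E_s\mid\cF_{s-1}]$. Then $N_i$ is a martingale. Since $\|E_i\|_F\le\tr E_i$, \eqref{asum} and \eqref{moments} give
\[
\E\|N_i\|_F^2+\E(\tr N_i)^2\le\frac{C\omega^2\Phi^2}{\delta}\sum_{s\le i}d_s^{-2}\le\frac{C\omega^2\Phi^2}{\delta d_i}.
\]
Define $\beta\ge0$ by
\[
\beta^2=\max_{i\le\ell}\|N_i\|_F^2+(\tr N_\ell)^2+\sum_{i=1}^\ell\frac{\|N_{i-1}\|_F^2}{d_i}.
\]
By Doob's inequality, $\E\beta^2\le C\omega^2\Phi^2/\delta$. So for an absolute constant $C_1$, independent of $K$, we have with probability at least $1-\delta$
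\begin{equation}\label{beta}
\beta\le C_1\omega\Phi/\delta .
\end{equation}

{\it Step 2: the tail stays small during the regular steps.} Assume \eqref{beta}. By \eqref{small},
\[
p\beta\le C_1\alpha\delta,\qquad p\beta\le C_1\alpha\,\Phi^{1/p}.
\]
Fix $K$ so large that $C_1\alpha\le1/4$ and $3e^2\alpha+12C_1^2\alpha^2\le1/8$. For $i\le\tau$ put $R_i=\sum_{s\le i}a_s\|T_{s-1}\|_2^{p-1}$. The sequence $T_s$ is nondecreasing, so \eqref{moments} gives $0\preceq D_i\preceq4R_iT_i$. Consequently,
\begin{equation}\label{boot}
R_i\le\frac1{8p}\quad\Longrightarrow\quad T_i\preceq\Big(1+\frac1p\Big)(T_0+N_i).
\end{equation}

We prove $R_i\le1/(8p)$ for all $i\le\tau$ by induction, starting from $R_0=0$. Suppose it holds up to $i-1$. For $s\le i$, \eqref{boot} gives
\[
\|T_{s-1}\|_2\le(1+1/p)(\gamma+\|N_{s-1}\|_F)\le\max\big\{(1+1/p)^2\gamma,\ 2p\|N_{s-1}\|_F\big\}.
\]
Since $2p\beta\le1/2$ and $p\ge3$, it follows that $\|T_{s-1}\|_2^{p-1}\le e^2\gamma^{p-1}+2^{5-p}p^2\|N_{s-1}\|_F^2$. Using \eqref{asum}, \eqref{small} and $2^{5-p}\le12/p$, we obtain
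\begin{equation}\label{Rbound}
R_i\le e^2\omega(L+2\delta^{-1/2})\gamma^{p-1}+2^{5-p}p^2\delta^{-1/2}\beta^2\le\frac{3e^2\alpha+12C_1^2\alpha^2}{p}\le\frac1{8p}.
\end{equation}
This completes the induction.

We draw three consequences. First, by \eqref{dom} and \eqref{boot},
\begin{equation}\label{Phitau}
\Phi_\tau\le\|T_\tau\|_{S_p}^p\le(1+1/p)^p(\Phi^{1/p}+\beta)^p\le e^2\Phi<8\Phi .
\end{equation}
Second, $\|T_\tau-T_0\|_2\le\beta+8R_\tau(\gamma+\beta)\le2\beta+8R_\tau\gamma$. Insert the first bound in \eqref{Rbound}, and use $\gamma^p\le\Phi$, $\delta^{-1/2}\beta\le1$ and \eqref{beta}. By Weyl's inequality,
\begin{equation}\label{spec}
\mu_j^{(\tau)}-\sigma_{k+j}^2\le\|T_\tau-T_0\|_2\le C\omega(L\gamma^p+\Phi/\delta).
\end{equation}
Third, \eqref{moments} gives $\tr D_\tau\le32\Phi\sum_{i\le\tau}a_i$, and $N_\tau=N_\ell$. Hence
\begin{equation}\label{frob}
\sum_j\big(\mu_j^{(\tau)}-\sigma_{k+j}^2\big)\le\tr D_\tau+\beta\le C\omega(L+1/\delta)\Phi .
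\end{equation}

{\it Step 3: the remaining blocks.} Given $\cF_\tau$, the remaining $d=\ell-\tau$ steps are a run of the algorithm on $A_\tau$ with fresh Gaussian matrices. By \eqref{Phitau}, step $\tau+1$ violates one of the first two conditions in \eqref{regular}.

If $d\le15$, then $h_\tau<16b$. Apply Lemma \ref{lem:short} to $A_\tau$, with $h_\tau$ in place of $k$. With conditional probability at least $1-\delta$,
\begin{equation}\label{last}
(\mu_1^{(\ell)})^p\le\Phi_\tau+\sum_{i=\tau+1}^\ell X_i\le Cb\delta^{-2}\Phi\le C .
\end{equation}

If $d\ge16$, then $\sigma_\nu(A_\tau)^{2p}<\delta^{8/d}$ for $\nu=\lceil bd/2\rceil$. Since $h_\tau\le2bd$, we have $\sum_{j\ge\nu}\sigma_j(A_\tau)^{2p}\le2bd\,\delta^{8/d}+8\Phi$. By Lemma \ref{lem:over}, with conditional probability at least $1-\delta$,
\[
(\mu_1^{(\ell)})^p\le\|A_\ell\|_2^{2p}\le C(3+8\delta^{-1/2}\Phi)\le C .
\]

{\it Step 4: conclusion.} By \eqref{scale}, $\eta^{2p}=C_0/K$. For $C_0$ large enough we have $\eta\ge1$, and $\mu_1^{(\ell)}\le\eta^2$ in both cases. Hence $\Delta_j\le\eta^2$. The inequality $\hat\sigma_{k+1}\le\sigma_{k-b\ell+1}(A_\ell)$ holds because $Q_{\ell+1}^TA=Q_{\ell+1}^TA_\ell$. The first bound in (ii) follows from \eqref{traces} and Lemma \ref{lem:short}, applied to the whole run. This costs a third failure probability $\delta$.

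Now suppose $\sigma_k\ge\eta$. Then $\omega=\sigma_k^{-4q}$, and the second condition in \eqref{regular} always holds. We are therefore in the case \eqref{last}. The increments $\mu_j^{(\ell)}-\mu_j^{(\tau)}$ are nonnegative, and by \eqref{traces} their sum is at most $C\omega b\delta^{-2}\Phi$. Together with \eqref{spec} and \eqref{frob}, this gives
\[
\Delta_j\le C\omega(L\gamma^p+b\delta^{-2}\Phi)\le\frac{\eta^{2p}}{\sigma_k^{4q}},\qquad \sum_j\Delta_j\le C\omega(L+b\delta^{-2})\Phi .
\]
This proves (i) and (ii).

For (iii), let $u_1,\dots,u_m$ be a full set of left singular vectors of $A$, and put $c_j=\|[Q_1\ \cdots\ Q_\ell]^Tu_j\|_2^2$. Since $\sum_jc_j=k$,
\[
\sum_j\Delta_j=\sum_{j\le k}\sigma_j^2(1-c_j)-\sum_{j>k}\sigma_j^2c_j\ge(\sigma_k^2-\sigma_{k+1}^2)\sum_{j>k}c_j\ge(\sigma_k^2-\sigma_{k+1}^2)\epsilon_\ell^2 .
\]
Also $\sigma_k^{2p}\ge\eta^{2p}\ge e\sigma_{k+1}^{2p}$, so $\sigma_k^2-\sigma_{k+1}^2\ge\sigma_k^2/(2p)$. The bound on $\epsilon_\ell$ now follows from (ii).

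Finally, in step $\ell$ the matrix $G_1$ is square, and $\cR(Y)$ contains every vector $(v,\Lambda_2^{p/2}G_2G_1^{-1}\Lambda_1^{-p/2}v)$. Let $j=k-b+t$, and let $v$ be supported on the first $t$ coordinates. The corresponding entries of $\Lambda_1$ are at least $\sigma_j^2$. So the Rayleigh quotient of $\Lambda$ at this vector is at least $\sigma_j^2/(1+X_\ell/\sigma_j^{2p})$. By \eqref{last}, $X_\ell\le\eta^{2p}$, and the minimax principle finishes the proof, as in \cite{gu}.
\end{proof}

\begin{remark}
The hypothesis of Theorem \ref{thm:ly} concerns the random quantity $\epsilon_{\ell-1}$, and its bounds carry an absolute error $\epsilon_{\ell-1}\|A\|_2$. In Theorem \ref{thm:main}, the bounds in (i) and (ii) depend only on $\sigma_k,\dots,\sigma_n$, and (i) holds even if $\sigma_k=\sigma_{k+1}$. The condition $\sigma_k\ge\eta$ is a property of the input. If $\sigma_k>\sigma_{k+1}$, it holds for all large $q$, because $\eta\to\sigma_{k+1}$.
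\end{remark}

We turn to the stopping test. It is applied in every step, so a union bound would bring in the number of steps. The next lemma avoids this by charging each possible failure to the increase of a bounded potential. It starts from the familiar reduction of a smallest singular value to a distance \cite{rv}.

\begin{lemma}\label{lem:stop}
Fix $z>0$ and $0<\zeta\le1$. With probability at least $1-C\zeta$, there is no step in which
\[
\sigma_b(Y)\le\zeta z^p/\sqrt{2b}\qquad\text{and}\qquad\|\Pi\Lambda^{p/2}\|_2>z^p .
\]
\end{lemma}

\begin{proof}
Scale $A$ so that $z=1$, and let $\mathcal B_i$ be the event that both inequalities hold in step $i$. Write $G=[G^-\ g]$, $B=\cS(\Lambda^{p/2},G^-)$ and $B'=\cS(B,g)=\Pi\Lambda^{p/2}$. The distance from the last column of $Y$ to the span of the others is $\|Bg\|_2$.

Replace $G$ by $GO$, where $O$ is an independent, uniformly distributed orthogonal matrix. This changes neither the law of $G$ nor the event $\mathcal B_i$. It turns a unit vector $v$ with $\|Yv\|_2=\sigma_b(Y)$ into the uniformly distributed vector $O^Tv$. By the Paley--Zygmund inequality, the last coordinate of this vector has square at least $1/(2b)$ with probability at least $1/12$. In that case the distance is at most $\sqrt{2b}\,\sigma_b(Y)$. Since $\|B\|_2\ge\|B'\|_2$, we obtain
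\begin{equation}\label{dist}
\PP(\mathcal B_i)\le12\,\PP\{\|B\|_2>1,\ \|Bg\|_2\le\zeta\}.
\end{equation}

Let $\varphi(Z)=\det(I+ZZ^T)^{-1/4}$ and $\psi=\log\det(I+BB^T)$. Condition on $B$, with singular values $s_j$ and $s_1>1$. Then $\psi\ge\log2$, and
\begin{equation}\label{ball}
\PP\{\|Bg\|_2\le\zeta\mid B\}\le e^{1/2}\,\E\big[e^{-\|Bg\|_2^2/(2\zeta^2)}\mid B\big]=e^{1/2}\prod_j\Big(1+\frac{s_j^2}{\zeta^2}\Big)^{-1/2}\le\sqrt{2e}\,\zeta e^{-\psi/2}.
\end{equation}
For a positive definite $M$ and a unit vector $y$, the compression of $M$ to $y^\perp$ has determinant $(y^TM^{-1}y)\det M$. Apply this with $M=I+BB^T$ and $y=Bg/\|Bg\|_2$. Writing $g_j$ for the coordinates of $g$ in the right singular basis of $B$, we get
\[
\Big(\frac{\varphi(B')}{\varphi(B)}\Big)^4=\frac{\sum_js_j^2g_j^2}{J}\ge1+\frac{g_1^2}{2J},\qquad J=\sum_j\frac{s_j^2g_j^2}{1+s_j^2}.
\]
We have $\E[J\mid B]\le\psi$ and $\PP\{g_1^2\ge1\}>1/4$. So with probability at least $1/8$, both $g_1^2\ge1$ and $J\le8\psi$. Therefore
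\begin{equation}\label{gain}
\E[\varphi(B')-\varphi(B)\mid B]\ge\frac{e^{-\psi/4}}8\Big[\Big(1+\frac1{16\psi}\Big)^{1/4}-1\Big]\ge\frac{c\,e^{-\psi/4}}{\psi}\ge c\,e^{-\psi/2}.
\end{equation}

Put $\varphi_i=\prod_j(1+\sigma_j(A_i)^{2p})^{-1/4}\in(0,1]$. By \eqref{inter}, we always have $\varphi_{i-1}\le\varphi(B)\le\varphi(B')\le\varphi_i$. Thus \eqref{dist}--\eqref{gain} give $\PP(\mathcal B_i)\le C\zeta\,\E[\varphi_i-\varphi_{i-1}]$. The sum over $i$ is at most $C\zeta$.
\end{proof}

It follows that the one-block constant $\cC_\delta$ of Theorem \ref{thm:ly} controls the entire adaptive run.

\begin{theorem}\label{thm:stop}
There is an absolute constant $C_2$ such that the following holds with $\kappa=(C_2\,p\,\cC_\delta)^{1/p}$. For every $A$ and $\theta>0$, with probability at least $1-\delta$, the output $Q\in\mathbb R^{m\times r}$ of {\sf blarank} satisfies
\[
\|A-QQ^TA\|_2\le\kappa\theta,\qquad \rank_{\kappa\theta}(A)\le r\le\rank_{\theta/\kappa}(A).
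\]
On this event, $r=\rank_\theta(A)$ if $A$ has no singular value in $(\theta/\kappa,\kappa\theta]$.
\end{theorem}

\begin{proof}
Note that $\cC_\delta^2\ge b\delta^{-2}(n+\log(1/\delta))$. Let $k=\rank_{\theta/\kappa}(A)$. If $k=0$ or $k=\rank(A)$, then $r\le k$ is immediate. Otherwise, since $L^{3/2}\le Cn$, we have $\eta_k(\delta/3)^{2p}\le Cp\,\cC_\delta^2\sigma_{k+1}^{2p}$. For $C_2$ large enough this gives $\eta_k(\delta/3)<\kappa\sigma_{k+1}\le\theta$. By Theorem \ref{thm:main}(i), with probability at least $1-\delta/3$ we have $\hat\sigma_{k+1}<\theta$, and hence $r\le k$.

Each step that does not stop lowers the rank by $b$, so there are at most $n+1$ steps. The standard bound $\PP\{\|G\|_2>\sqrt n+\sqrt b+t\}\le e^{-t^2/2}$ shows that, with probability at least $1-\delta/3$, all of these steps satisfy
\[
\|G\|_2\le\rho:=2\sqrt n+\sqrt{2\log(3(n+1)/\delta)}.
\]
Choose $\zeta=c\delta\le1$ so that Lemma \ref{lem:stop} fails with probability at most $\delta/3$. Define $z$ by $z^p=\sqrt{2b}\,\rho\,\theta^p/\zeta$. Then $\theta^p\le z^p\le C\cC_\delta\theta^p$. From now on assume all three good events.

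Consider the step in which the algorithm stops. Either $\sigma_b(Y)=0$, or there is a unit vector $v$ such that $x=Gv$ satisfies $x^T\Lambda^{p+1}x<\theta^2x^T\Lambda^px$. In the second case \eqref{jensen} gives $x^T\Lambda^px\le\theta^{2p}x^Tx$. So in both cases $\sigma_b(Y)\le\rho\theta^p$. By Lemma \ref{lem:stop} and \eqref{jensen},
\begin{equation}\label{powers}
\|\Lambda^{s/2}\Pi\|_2\le z^s\qquad(0<s\le p).
\end{equation}

It remains to account for the discarded columns of $Q_i$, which we write as $\tilde UW$. They are Ritz vectors, so
\[
\Lambda W=W\hat\Lambda+\Pi\Lambda W,\qquad\|\hat\Lambda\|_2=\|\Lambda^{1/2}W\|_2^2\le\theta^2\le z^2 .
\]
By \eqref{powers}, $\|\Pi\Lambda W\|_2\le\|\Pi\Lambda^{1/2}\|_2\|\Lambda^{1/2}W\|_2\le z^2$. Put $m_s=z^{-s}\|\Lambda^{s/2}W\|_2$, so that $m_1\le1$. Multiplying the Ritz relation by $\Lambda^{s/2}$ and using \eqref{powers} gives $m_{s+2}\le m_s+1$ for $s=1,3,\dots,p-2$. Thus $m_p\le q+1$. For the projector $\Pi'=\Pi+WW^T$, \eqref{jensen} now gives
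\[
\|A-QQ^TA\|_2^p=\|\Lambda^{1/2}\Pi'\|_2^p\le\|\Lambda^{p/2}\Pi'\|_2\le(q+2)z^p\le(\kappa\theta)^p .
\]
Finally, $\sigma_{r+1}\le\|A-QQ^TA\|_2\le\kappa\theta$, which is the lower bound on $r$.
\end{proof}

\section{Worst-case examples}

In this section we construct matrices on which the spectral bounds are attained. The first construction works for any prescribed trailing singular values.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $k=b\ell<n$, $\ell\ge1$ and $\delta\le1/48$. Prescribe $\sigma_{k+1}\ge\dots\ge\sigma_n\ge0$ with $\sigma_{k+1}>0$. Then there is $\sigma\ge\sigma_{k+1}$ such that, if $\sigma_1=\dots=\sigma_k=\sigma$,
\[
\PP\{\|A_\ell\|_2\ge c_0\,\eta_k(\delta)\}\ge2\delta .
\]
\end{theorem}

\begin{proof}
We have
\[
\eta_k(\delta)\le C\max\big\{(b\delta^{-2}\Phi)^{1/(2p)},\ L^{1/(4q)}\sigma_{k+1}\big\}.
\]
For each of the two terms we give a value of $\sigma$, at least an absolute constant times that term, for which $\|A_\ell\|_2^2\ge\sigma^2/2$ with probability at least $2\delta$. If this value is below $\sigma_{k+1}$, we take $\sigma=\sigma_{k+1}$ instead and use $\|A_\ell\|_2\ge\sigma_{k+1}$. By \eqref{inter}, $\Lambda_1=\sigma^2I$ in every step $i\le\ell$.

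{\it The first term.} In step $\ell$, the matrix $G_1$ is $b\times b$. Its ordered singular values have joint density proportional to $\prod_ie^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2)$, and $\sqrt b\,s_b$ converges in distribution as $b\to\infty$ \cite{ed}. The first fact shows that the density of $s_b$ is nonincreasing, since the integrand and the domain of integration both shrink as $s_b$ grows. The second gives a constant $C_3$ with $\PP\{\sqrt b\,s_b\le C_3\}\ge1/2$ for all $b$. Therefore
\[
\PP\{\sqrt b\,s_b\le48C_3\delta\}\ge24\delta .
\]
Let $v$ be the right singular vector of $G_1$ belonging to $s_b$. Given $G_1$ and $\cF_{\ell-1}$, \eqref{pz} shows that $\|\Lambda_2^{p/2}G_2v\|_2^2\ge\Phi_{\ell-1}/2\ge\Phi/2$ with probability at least $1/12$. So with probability at least $2\delta$,
\[
\|\Lambda_2^{p/2}G_2G_1^{-1}\|_2^2\ge\frac{b\Phi}{2(48C_3\delta)^2}=:\sigma^{2p}.
\]
On this event there is a unit vector $x_2$ for which $x_1=-\sigma^{-p}(\Lambda_2^{p/2}G_2G_1^{-1})^Tx_2$ has norm at least $1$. The vector $(x_1,x_2)$ is orthogonal to $\cR(Y)$, and the Rayleigh quotient of $\Lambda$ at it is at least $\sigma^2/2$.

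{\it The second term.} Choose $\sigma^{4q}=(c_1L/32)\sigma_{k+1}^{4q}$ with $c_1=1/1600$, and scale so that $\sigma=1$. In step $i$, let $\mu=\mu_1^{(i-1)}$ and $\mu'=\mu_1^{(i)}$. Let $g^T$ be the first row of $G_2$, and put
\[
F_i=g^T(G_1^TG_1)^{-1}g,\qquad f_i=\min\{F_i,1\}.
\]
The space $\cR(Y)^\perp$ contains the vectors $(v,0)$ with $G_1^Tv=0$. They form a subspace of dimension $h_i$ on which $\Lambda$ is the identity. It also contains $(-\mu^{p/2}G_1(G_1^TG_1)^{-1}g,\ e_1)$, which is orthogonal to that subspace. By the minimax principle,
\[
\mu'\ge\frac{\mu+\mu^pF_i}{1+\mu^pF_i}.
\]
If $\mu\le1/2$, this gives $\mu'\ge\mu(1+a)$ with $a=\mu^{p-1}f_i/4\le1$. Since $(1+a)^{1-p}\le1-a/2$, we obtain $(\mu')^{1-p}\le\mu^{1-p}-f_i/8$. Summing over $i$ shows that
\begin{equation}\label{climb}
\|A_\ell\|_2^2\le\tfrac12\quad\Longrightarrow\quad\sum_{i=1}^\ell f_i<8\sigma_{k+1}^{-4q}=c_1L/4 .
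\end{equation}

Let $d_i=\ell-i+1$. By \eqref{hot}, $F_i$ has the law of $\chi_b^2/\chi^2_{bd_i-b+1}$. The numerator is below $b/200$ with probability at most $(e/200)^{b/2}<1/8$, by the Chernoff bound. The denominator exceeds $8bd_i$ with probability at most $1/8$. Hence $\PP\{f_i<c_1/d_i\}\le1/4$.

By Markov's inequality, with probability at least $1/2$ the indices with $f_i<c_1/d_i$ contribute at most half of $\sum_i1/d_i$. This sum is at least $\log(\ell+1)\ge L/2$, so $\sum_if_i\ge c_1L/4$ on that event. By \eqref{climb}, $\|A_\ell\|_2^2>1/2$ there.
\end{proof}

\begin{remark}
Take $b=k$ and $\delta=1/48$ in Theorem \ref{thm:lower}. We get a matrix on which subspace iteration with $k$ columns has error at least $c(k\Phi)^{1/(2p)}$ with probability at least $1/24$. Theorem \ref{thm:main} applies to the same matrix with any smaller block size. For fixed $b$, $q$ and $\delta$, the worst-case ratios of the error to $\sigma_{k+1}$ have the following orders.
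\begin{center}
\begin{tabular}{l|cc}
\hline
Trailing singular values & Subspace iteration & {\sf blarank}\\ \hline
Geometric decay & $k^{1/(4q+2)}$ & $(\log k)^{1/(4q)}$\\
All equal, $n\ge2k$ & $(kn)^{1/(4q+2)}$ & $n^{1/(4q+2)}$\\ \hline
\end{tabular}
\end{center}
The price of this gain is that {\sf blarank} makes $\ell$ times as many passes over $A$. The assumption $q\ge1$ is needed, because for $q=0$ the law of the computed range does not depend on $b$.
\end{remark}

The last example shows that, for $2\le b\le n/4$ and fixed $\delta<1/2$, the error factor in Theorem \ref{thm:stop} has the right order.

\begin{proposition}
Let $b\ge2$ and $n\ge2b+4$. For every $\theta>0$ there is a matrix $A$ for which the output of {\sf blarank} satisfies $\|A-QQ^TA\|_2\ge\frac14\big((b-1)(n-2b)\big)^{1/(2p)}\theta$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Scale so that $\theta=2$. Let $\sigma_b=\dots=\sigma_n=1$ and $\sigma_1=\dots=\sigma_{b-1}=\sigma$, where $\sigma^{2p}=(b-1)(n-2b)/4\ge1$. Since $\hat\sigma_b\le1$, the algorithm stops in the first step, and its error is at least $\|A_1\|_2$.

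Split $G$ into its first $b-1$ rows $H_1$ and the remaining rows $H_2$. The eigenvalues of $H_1H_1^T$ have joint density proportional to $\prod_ie^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j)$ \cite{ed}. Shifting all of them by the same amount shows that the smallest is exponential with mean $2/(b-1)$. Let $x_1$ be a corresponding unit eigenvector, and set $x_2=-\sigma^pH_2(H_2^TH_2)^{-1}H_1^Tx_1$. Then $(x_1,x_2)$ is orthogonal to $\cR(Y)$, and by \eqref{hot},
\[
\E\|x_2\|_2^2=\frac{2\sigma^{2p}}{(b-1)(n-2b)}=\frac12 .
\]
So $\|x_2\|_2\le1$ with probability at least $1/2$, and then $\|A_1\|_2\ge\sigma/\sqrt2$. The claim follows from $\sqrt2\cdot4^{1/(2p)}\le2=\theta$, which gives $\sigma/\sqrt2\ge\frac12\big((b-1)(n-2b)\big)^{1/(2p)}$.
\end{proof}

\section{Conclusion}

We determined the worst-case spectral error of blocked randomized deflation, up to an absolute constant, for every block size, every $q\ge1$ and every trailing spectrum. The cost of omitting oversampling is governed by the block size, and the number of blocks enters only through a logarithm, which cannot be removed. The same analysis gives bounds on the Frobenius error, the singular value estimates and the range error with no hypothesis on the computed blocks. It also shows that the stopping test of Liu and Yu is rank revealing for every matrix.

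The absolute constants were not optimized, and rounding errors were not considered. In the Frobenius bound, we replaced $k\delta^{-2}$ by $L+b\delta^{-2}$ only when $\sigma_k\ge\eta$. We leave open whether a comparable bound holds without this condition.

\end{document}
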